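# Sharp Turning-Rate Thresholds for Reaching Unsteady Environmental Boundaries With and Without the Field Gradient

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This paper asks how agile a mobile robot must be to get to a moving environmental boundary, such as the edge of an oil slick or a toxic cloud. The boundary is an isoline of an unknown time-varying scalar field. The robot is a Dubins vehicle that senses the field only locally.

For steady fields, isoline tracking without the gradient is achieved by sliding mode [3] and PI-like [4] laws. General unsteady fields were treated by Matveev, Hoy, Ovchinnikov, Anisimov and Savkin [1, 2], and the kinematics of such fields is developed further in [5]. In [1, 2], a bound on the turning rate is shown to be necessary for staying on the *target* isoline. Convergence is then proved assuming a strict form of this bound on *every* isoline of the operational zone. The robot has only to cross the other isolines, so one may hope that a better controller would make the assumption on them unnecessary.

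The closest negative results come from pursuit with imprecise sensing. Rote [6], Klein and Suri [7], and Vander Hook and Isler [8] let an evader gain distance by choosing between indistinguishable paths. Their pursuers turn instantly, and the ambiguity comes from sensor errors of a prescribed size. Indistinguishable fields are used in [9] to bound the accuracy of gradient estimation. On the positive side, a sufficiently slow evader can be captured from range data by a pursuer that turns instantly [10], and a sufficiently agile Dubins pursuer captures a slower evader whose position it knows [11]. To the author's knowledge, no earlier result shows that a turning condition on the intermediate isolines is needed by all controllers.

We show that such a condition is needed, and we find its sharp constant for two types of sensing. Let $U$ be the turning rate required to follow the isolines, which is the quantity bounded in [1, 2]. Let $W$ be the rate required to keep heading along the gradient, and let $\overline u$ be the robot's maximal rate.

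- **Without the gradient, the threshold is $U=\overline u$.** Suppose that the intermediate isolines may have $U\le K\overline u$, for any fixed $K>1$. Then no controller fed with the field reading and its rate can guarantee even to approach the target. The examples have circular isolines and arbitrarily small $W$. They use either smooth fields and arbitrarily small measurement errors, or exact measurements and fields with Lipschitz first derivatives.
- **With the gradient, the threshold is $W=\overline u$.** If $W\le L\overline u$ is allowed, for any fixed $L>1$, then every controller fails in some smooth field with strictly convex isolines. This holds even if the controller knows the field and all its derivatives exactly in a small disc about the robot.

In both cases the target is a large circle that moves more slowly than the robot and is arbitrarily easy to follow, and the other assumptions of [2] hold. The lower bounds concern worst-case guarantees. They use front speeds close to the robot's speed, and we show that sufficiently slow fields of this kind admit no such examples.

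The choice between two indistinguishable scenarios is borrowed from [6, 7]. Exploiting a pursuer's turning limit by a swerve goes back to Isaacs [12]; see also Cockayne [13]. The new work lies in producing the ambiguity with no sensor error, or an arbitrarily small one, while exceeding the threshold by an arbitrarily small factor.

Sections 2 and 3 introduce the model and the field characteristics. Section 4 states the results, Section 5 constructs the examples, and Section 6 proves the positive statements.

## 2 Problem Setup and the Classes of Controllers

We choose units in which the robot's speed and maximal turning rate equal 1. With $e(\theta)=(\cos\theta,\sin\theta)^\top$, the model is
$$\dot r=e(\theta),\qquad \dot\theta=u,\qquad |u|\le1,\qquad r(0)=r_{\rm in},\quad\theta(0)=\theta_{\rm in}.$$
The field is $D(t,r)$, and the reading is $d(t)=D[t,r(t)]$. The robot *reaches the target* if $d(t)=d_0$ at some time.

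A controller may know the time, the robot's pose, and all constants in the assumptions below. We distinguish two kinds of data.

- A **gradient-free** controller receives continuous signals that differ from $d(t)$ and $\dot d(t)$ by at most $\varepsilon\ge0$.
- An **$\ell$-local** controller receives at time $t$ the exact values of $D$ and of all its space and time derivatives in the disc of radius $\ell$ about $r(t)$.

To cover sliding modes, we regard a controller as a set of admitted records (data, control) on intervals $[0,t]$, closed under truncation. A *run* in a field is an admitted record consistent with that field, or an infinite record all of whose truncations are such.

We require only that the controller is never stuck. First, a run with exact data can be started and prolonged in any field consistent with it. Second, a gradient-free controller admits a response to any prescribed continuous prolongation of its data. All sampled-data laws qualify, as does the relay law of [1, 2] in the sense of Filippov. A controller *guarantees* an objective if all its runs achieve it.

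## 3 Quantities Characterizing the Turning Demands of a Field

We use the following notation, mostly from [2].

- $\rho=\|\nabla D\|$, and $N=\nabla D/\rho=e(\nu)$ is the unit normal to the isoline.
- $T=-N^\perp$ is the unit tangent, where $\perp$ denotes rotation through $+\pi/2$.
- $\lambda=-D_t/\rho$ is the front velocity, and $v_T=\sqrt{1-\lambda^2}$.
- $\partial_T,\partial_N$ are the spatial derivatives along $T,N$, and $\partial_0=\partial_t+\lambda\partial_N$.
- $\varkappa=\partial_T\nu$, $\omega=\partial_0\nu$ and $\alpha=\partial_0\lambda$ are the curvature, angular velocity and front acceleration of the isoline.
- $v_\rho=\partial_0\ln\rho$, $\tau_\rho=\partial_T\ln\rho$ and $n_\rho=\partial_N\ln\rho$.

By [2, Lemma 6.1], wherever $D$ is $C^2$ and $\rho\neq0$,
$$\partial_T\lambda=\omega,\qquad \partial_N\lambda=-v_\rho,\qquad \partial_N\nu=-\tau_\rho. \tag{3.1}$$
The two turning demands are
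$$U=\max_\pm\left|\pm2\omega+\frac{\alpha}{v_T}+\varkappa v_T\right|,\qquad W=\big|\omega-(1-\lambda)\tau_\rho\big|.$$
By (3.1), $W$ is the angular speed of the gradient as seen by a robot whose velocity is $N$.

Our examples are built from support functions. Subscripts $t,s,\nu$ denote partial derivatives.

**Lemma 3.1.** *Let $m(t,s,\nu)$, $s\ge s_0$, be smooth and $2\pi$-periodic in $\nu$, with $P:=-m-m_{\nu\nu}>0$ and $m_s\le-1/2$. Then the sets*
$$G(t,s)=\{r:\langle r,e(\nu)\rangle\ge m(t,s,\nu)\ \ \forall\nu\}$$
*are strictly convex, increase with $s$, and exhaust the plane. The field equal to $-s$ on $\partial G(t,s)$ is smooth. At the boundary point $X=m\,e(\nu)+m_\nu e(\nu)^\perp$ we have $N=e(\nu)$ and*
$$\lambda=m_t,\quad \rho=-\frac1{m_s},\quad \varkappa=\frac1P,\quad \omega=\frac{m_{t\nu}}P,\quad \alpha=m_{tt}+\omega m_{t\nu},$$
$$\tau_\rho=-\frac{m_{s\nu}}{m_sP},\qquad v_\rho=-\frac{m_{st}+\omega m_{s\nu}}{m_s},\qquad n_\rho=\frac{\tau_\rho m_{s\nu}}{m_s}-\frac{m_{ss}}{m_s^2}.$$
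*If $G(t,s)$ is a disc of radius $s$ whose centre $C(t)$ has speed less than 1, then on its boundary*
$$U\le\frac{|\langle\ddot C,N\rangle|}{\sqrt{1-\langle\dot C,N\rangle^2}}+\frac4s. \tag{3.2}$$

**Proof.** The function $-m(t,s,\nu+\pi)$ is the support function of a convex body with positive radius of curvature. We have $X_\nu=-Pe^\perp$, $\langle X_s,e\rangle=m_s$ and $\langle X_t,e\rangle=m_t$. Hence $(s,\nu)\mapsto X$ is a diffeomorphism, and the formulas for $N,\lambda,\rho,\varkappa$ follow.

In the coordinates $(t,s,\nu)$,
$$\partial_T=P^{-1}\partial_\nu,\qquad \partial_0=\partial_t+\omega\partial_\nu,\qquad \partial_N=m_s^{-1}\partial_s-\tau_\rho\partial_\nu.$$
Together with (3.1), this gives the other formulas. Consequently
$$U=\max_\pm\frac{\big|m_{tt}+(v_T\pm m_{t\nu})^2/P\big|}{v_T}.$$
For a disc, $m=\langle C,e\rangle-s$, $P=s$ and $|m_{t\nu}|\le v_T$, which yields (3.2). $\square$

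## 4 Assumptions and the Main Results

Fix *constants* $d_-<d_0<d_+$, $0<v_0<1$ and $b\ge1$. The operational zone is $\mathcal M=\{(t,r):d_-\le D(t,r)\le d_+\}$.

**Assumption 4.1.** In $\mathcal M$, the field is $C^2$, $|\lambda|\le v_0$ and $b^{-1}\le\rho\le b$. The quantities $\varkappa,\omega,\alpha,v_\rho,\tau_\rho,n_\rho$ are bounded there by $b$ in absolute value.

**Assumption 4.2.** We have $d(0)<d_0$. During $[0,4\pi]$, the disc of radius 2 about $r_{\rm in}$ stays in the zone, and the net rotation of $\nabla D(t,r_{\rm in})$ is at most $2\pi$ in absolute value.

A field satisfying both assumptions is called *admissible*. It meets all hypotheses on the field in [2, Theorem 4.1] except possibly $\sup_{\mathcal M}U<1$. With that hypothesis added, the cited theorem gives $d(t)\to d_0$ under a suitably tuned relay law.

For $\delta>0$, we call the target *$\delta$-benign* if the band $|D-d_0|\le1/\delta$ lies in $\mathcal M$, and in this band $U\le\delta$ and $D$ is minus the distance to a moving point. A run *misses the band* if $d(t)<d_0-1/\delta$ for all $t\ge0$.

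**Theorem 4.1 (gradient-free controllers).**

(i) *Let $K<1$. For any constants, there are $\varepsilon>0$ and a gradient-free controller that, under errors at most $\varepsilon$, guarantees reaching the target in every admissible field with $U\le K$ in $\mathcal M$.*

(ii) *Let $K>1$ and $\delta>0$. There are constants with the following property. For every $\varepsilon>0$ and every gradient-free controller, some run with errors at most $\varepsilon$ misses the band in an admissible $C^\infty$ field that has circular isolines, a $\delta$-benign target, and*
$$U\le K,\qquad W\le\delta\qquad\text{in }\mathcal M.$$
*The same holds for $\varepsilon=0$ if the field need only have locally Lipschitz first derivatives, with the second-order bounds holding for almost all $t$.*

**Theorem 4.2 (controllers with access to derivatives).**

(i) *A controller fed with $N[t,r(t)]$ alone guarantees reaching the target in every admissible field with $W\le1$ in $\mathcal M$.*

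(ii) *Let $L>1$. There is $\ell>0$ such that for every $\delta>0$ there are constants with the following property. For every $\ell$-local controller, some run misses the band in an admissible $C^\infty$ field that has strictly convex isolines, a $\delta$-benign target, and $W\le L$ in $\mathcal M$.*

In both parts (ii), the field depends on the controller but the constants do not. The field is defined in the whole plane. At each time it has a single critical point, a maximum inside the target isoline. The constant $v_0$ is close to 1, and the next statement shows that it could not be made small in such examples.

**Proposition 4.1.** *There is an absolute constant $v_*>0$ with the following property. Consider $C^2$ fields on the whole plane such that $d(0)<d_0$, $|\lambda|\le v_*$ and $\rho\ge1/b$ wherever $D\le d_0$, and every component of $\{D(t,\cdot)\ge d_0\}$ always has diameter greater than 10. A single controller, measuring $d$ with errors at most $1/(4b)$, guarantees reaching the target in all these fields.*

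**Remark 4.1.** For $\delta\le1$, Theorem 4.2(i) applies to the fields of Theorem 4.1(ii). So access to the gradient can decide whether the mission is feasible at all.

**Remark 4.2.** Theorem 4.1(ii) makes no claim about exact data in $C^2$ fields. There a jump of $u$ causes a jump of $\ddot d$ proportional to $\langle\nabla D,e(\theta)^\perp\rangle$, so exact readings leak gradient information. Theorem 4.2(ii) shows that the turning condition cannot be confined to a neighbourhood of the target in that setting either. We do not determine the sharp bound on $U$ there, nor the least $v_0$ for which failure can be forced.

## 5 Scenarios in Which Every Controller Fails

Put $F(x)=x-\sin x$. Suppose that at time $t_0$ the heading makes an angle $a\in[0,\pi]$ with a unit vector $n$. At time $t_0+\tau$ this angle is at least $(a-\tau)_+$, and so
$$\langle r(t)-r(t_0),n\rangle\le t-t_0-F(a)\qquad\text{for }t\ge t_0+\pi. \tag{5.1}$$
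Both constructions make the robot pay such a turning cost repeatedly.

### 5.1 Building a field around a benign target

The next lemma extends one moving convex curve, described by $h$, to a whole field. The target follows a smoothed version of a path $c$ inside the curve.

**Lemma 5.1.** *Let $\Lambda,Q_0>0$, $0<\iota\le1/2$, $0<\ell\le\min\{1,\iota Q_0/4\}$, $R\ge256/\iota^2$ and $v_0<1$. Let $c(t)$ and $h(t,\nu)$, $t\in\mathbb R$, be smooth, with $h$ being $2\pi$-periodic in $\nu$ and $\big|\|c(0)-r_{\rm in}\|-R\big|\le1$. With $Q:=R-h-h_{\nu\nu}$, suppose that*
$$\|\dot c\|\le v_0,\qquad |h_t|\le v_0, \tag{5.2}$$
$$Q\ge Q_0,\qquad |h_{t\nu}|\le\Lambda Q,\qquad 1-h_t\le\Lambda Q, \tag{5.3}$$
$$|h-\langle c,e\rangle|\le\iota R/16,\qquad |\partial_\nu(h-\langle c,e\rangle)|\le\iota R/16, \tag{5.4}$$
*and that $|h_{tt}|,|h_{t\nu}|\le b'$. Then there is a smooth field with strictly convex isolines and the following properties.*

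(a) *It is admissible for $d_-=-2R$, $d_0=-3R/8$, $d_+=-R/4$, the given $v_0$, and some $b$ depending only on the listed parameters and $b'$.*

(b) *In $\mathcal M$, $W\le\max\{\Lambda(1+\iota)/(1-\iota),\,8/R\}$.*

(c) *In the band $|D-d_0|\le R/8$ we have $U\le9/\sqrt R+16/R$ and $D=-\|r-\bar c(t)\|$, where $\|\bar c-c\|\le\sqrt R$.*

(d) *For $s\ge R-3\ell$, the isolines are given by $m=h-s$. The field at time $t$ depends only on $h$ and $c$ up to time $t$.*

**Proof.** Let $H=\sqrt R$, $g(\tau)=\frac2H\sin^2\frac{\pi\tau}H$, and $\bar c(t)=\int_0^Hg(\tau)c(t-\tau)\,d\tau$. Then $\|\bar c-c\|\le H$ and $\|\dot{\bar c}\|\le v_0$.

For a unit vector $n$, put $f(\tau)=1-\langle\dot c(t-\tau),n\rangle\in[0,2]$. Since $\int g'^2/g=4\pi^2/H^2$, the Cauchy–Schwarz inequality gives
$$\langle\ddot{\bar c},n\rangle^2=\Big(\int g'f\Big)^2\le\int\frac{g'^2}gf\cdot\int gf\le\frac{8\pi^2}{R}\big(1-\langle\dot{\bar c},n\rangle\big).$$
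Applying this to whichever of $\pm n$ has a nonnegative product with $\dot{\bar c}$, we obtain
$$|\langle\ddot{\bar c},n\rangle|\le\frac9{\sqrt R}\sqrt{1-\langle\dot{\bar c},n\rangle^2}. \tag{5.5}$$

Take the function that rises linearly from 0 at $R/2+\ell$ to 1 at $R-7\ell/2$ and is constant on either side. Let $\chi$ be its mollification with radius $\ell/2$. Then $\chi=0$ for $s\le R/2$, $\chi=1$ for $s\ge R-3\ell$, $0\le\chi'\le4/R$, and
$$s\ge\chi(s)(R-4\ell)+(1-\chi(s))R/4\qquad\text{for }s\ge R/4.$$
For $s\ge R/4$, define
$$m=\chi(s)h(t,\nu)+(1-\chi(s))\langle\bar c(t),e(\nu)\rangle-s. \tag{5.6}$$
Then
$$P=s-\chi R+\chi Q\ge(1-\iota)\chi Q+(1-\chi)R/4>0.$$
Since $H\le\iota R/16$, the function $h-\langle\bar c,e\rangle$ and its $\nu$-derivative are bounded by $\iota R/8$. Hence $|m_s+1|\le\iota/2$ and $|m_{s\nu}/m_s|\le\iota$. Lemma 3.1 now defines the field outside the disc $G(t,R/4)$. Inside this disc, extend it smoothly and radially with a single critical point.

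By Lemma 3.1 and (5.3),
$$W\le\frac{|m_{t\nu}|+\iota(1-m_t)}P\le\frac{(1+\iota)\Lambda\chi Q+2(1-\chi)}{(1-\iota)\chi Q+(1-\chi)R/4},$$
which gives (b). Claim (c) follows from (3.2) and (5.5), and (d) follows from (5.6). Assumption 4.1 follows from the formulas of Lemma 3.1.

Finally, let $t\in[0,4\pi]$ and $\|X-r_{\rm in}\|\le2$. Then $X\notin G(t,R/4)$, and the coordinates $(s,\nu)$ of $X$ satisfy
$$\|s\,e(\nu)-(c(0)-r_{\rm in})\|\le\sqrt2\,\iota R/8+H+4\pi+2<R/4.$$
So $R/2<s<2R$, and $e(\nu)$ stays in a fixed open half-plane. This proves Assumption 4.2. $\square$

### 5.2 Circular isolines that imitate the robot

We regard the plane as horizontal in $\mathbb R^3$, and denote by $\Pi$ the orthogonal projection onto it. Let $w(t)$ be a curve on the unit sphere with $\|\dot w\|\le k$, and let $\dot c=v_0\Pi w$. Since $\dot w\perp w$, every horizontal unit vector $n$ satisfies
$$|\langle\ddot c,n\rangle|\le k\sqrt{1-\langle w,n\rangle^2}\le k\sqrt{1-\langle\dot c,n\rangle^2}. \tag{5.7}$$
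By (3.2), large circles about $c$ therefore have $U$ at most slightly above $k$.

**Lemma 5.2.** *Let $k>1$, let $R$ be sufficiently large, and put $v_0=1-R^{-2}$. For every gradient-free controller there is such a curve $w$, with $\|c(0)-r_{\rm in}\|=R$, and a run with exact data in the field $-\|r-c(t)\|$, on which $\|r(t)-c(t)\|\ge R-1$ for all $t\ge0$.*

**Proof.** Write $c-r=qn$, where $q>0$ and $n=e(\varphi)$. Let $a=\theta-\varphi$, taken in $(-\pi,\pi]$, and let $\beta\in[0,\pi]$ be the angle between $w$ and $n$. Then
$$\dot q=v_0\cos\beta-\cos a,\qquad|\dot\varphi|\le2/q.$$
The durations specified below ensure a priori that $q\ge2R/3$, so $|\dot\varphi|\le3/R$. Put $\sigma=R^{-3/2}$. The symbol $o(1)$ refers to $R\to\infty$ and is uniform over controllers.

Call a time *calm* if $q\ge R$ and $\beta\le12/R$. At a calm time, $\dot q\ge-73/R^2>-\sigma$. We take $w(0)=n(0)$, so that time 0 is calm. The curve $w$ is assembled from two maneuvers.

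*The swerve.* Let $q(t_0)\ge R-1/2$ and $\dot q(t_0)\ge-\sigma$, and put $a_0=|a(t_0)|$. Then $\beta(t_0)\le a_0+o(1)$. Move $w$ at speed $k$ along a shortest arc to $n(t_0)$, and hold it there until time $t_0+4$. For $0\le\tau\le4$,
$$\beta(t_0+\tau)\le(a_0-k\tau)_++o(1),\qquad |a(t_0+\tau)|\ge(a_0-\tau)_+-o(1).$$
Hence $\dot q\ge-o(1)$ throughout. Integration gives
$$q(t_0+4)-q(t_0)\ge(1-1/k)F(a_0)-o(1). \tag{5.8}$$
Also $\beta(t_0+4)\le12/R$.

*The lure.* This maneuver starts at a calm time with $q\le R+1$. It will keep $\dot q\ge-\sigma$, last at most $2+R^{5/4}$, and end with $|a|\ge1$.

If $|a|\ge1$ already, there is nothing to do. Otherwise, rotate $w$ at unit speed along a great circle until $|a|=1$ or $\dot q=-\sigma$. One of these occurs within two time units, since by then $\beta>\pi/2$. If $|a|=1$, the lure is complete. It remains to continue from a time $t_1$ at which $|a|<1$ and $\dot q=-\sigma$.

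For $t_1\le t\le t_1+R^{5/4}$, feed the controller with the data corresponding to
$$q(t)=q(t_1)-\sigma(t-t_1),$$
and fix a response $r(t),\theta(t)$. We construct two motions of $c$ that both produce these data.

For $|a|\le1$, let $B(a)=\arccos[(\cos a-\sigma)/v_0]$. Since $2\cos1>1$, for large $R$ we have
$$v_0^2\sin^2B=\sin^2a+2\sigma\cos a-\sigma^2-(1-v_0^2)\ge\sin^2a+\sigma. \tag{5.9}$$
In particular, $|B'|=|\sin a|/(v_0\sin B)\le1$. At time $t_1$ we can write
$$w=n\cos B(a)+(n^\perp\sin\gamma+z\cos\gamma)\sin B(a), \tag{5.10}$$
where $z$ is a vertical unit vector and $|\gamma|\le\pi/2$.

Let $\gamma_\pm(t)$ move from this value of $\gamma$ to $\pm\pi/2$ at speed $1/R$, and then stay there. Define $\varphi_\pm$ by $\varphi_\pm(t_1)=\varphi(t_1)$ and
$$q\dot\varphi_\pm=v_0\sin B(a_\pm)\sin\gamma_\pm-\sin a_\pm,\qquad a_\pm=\theta-\varphi_\pm,$$
for as long as both $|a_\pm|<1$. Put $c_\pm=r+q\,e(\varphi_\pm)$, and define $w_\pm$ by (5.10). Differentiation gives $\dot c_\pm=v_0\Pi w_\pm$, and
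$$\|\dot w_\pm\|\le|\dot a_\pm|+|\dot\gamma_\pm|+|\dot\varphi_\pm|\le1+7/R\le k.$$
Thus both motions are allowed, and the fixed response is a run for each of them.

Since $\sin\gamma_+\ge\sin\gamma_-$, the comparison theorem gives $\Delta:=\varphi_+-\varphi_-=a_--a_+\ge0$. For $t\ge t_1+\pi R$, we use (5.9) and $q\le2R$ to get
$$\dot\Delta\ge\frac{2\sqrt\sigma+\sin a_--\sin a_+}q\ge\frac{\sqrt\sigma+\Delta}{4R}.$$
But $\Delta\le2$. So one of $|a_\pm|$ reaches 1 by time
$$t_1+\pi R+4R\ln(3/\sqrt\sigma)<t_1+R^{5/4}.$$
We select that motion and truncate the record at that time. This completes the lure. The loss of distance during it is at most $\sigma(2+R^{5/4})=o(1)$.

*Iteration.* At a calm time with $q\le R+1$, perform the lure and then the swerve. By (5.8), the net gain is at least $(1-1/k)F(1)-o(1)>0$. At a calm time with $q>R+1$, perform the swerve alone, which loses at most $o(1)$. In both cases the round lasts at least four time units, keeps $q\ge R-o(1)$, and ends at a calm time. Induction completes the proof. $\square$

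**Proof of Theorem 4.1(ii).** Apply Lemma 5.2 with $k=(1+K)/2$, and extend $w$ as a constant to $t<0$.

If $\varepsilon>0$, replace $c$ by its convolution with a narrow smooth probability kernel. The outer inequality in (5.7) survives, because $\sqrt{1-x^2}$ is concave. Both $c$ and $\dot c$ are Lipschitz, so they change uniformly little. For a narrow enough kernel, the same robot path stays at distance at least $R-2$ from the new centre. Moreover, the old data differ from the new values of $d,\dot d$ by at most $\varepsilon$.

Now apply Lemma 5.1 with
$$h=\langle c,e\rangle,\quad Q=Q_0=R,\quad\Lambda=2/R,\quad\iota=1/2,\quad\ell=1,\quad b'=k.$$
The constants depend on neither $\varepsilon$ nor the controller, and $W\le8/R$.

By (5.6), the isoline of level $-s$ is the circle of radius $s$ about $\chi(s)c+(1-\chi(s))\bar c$. Inequalities (3.2), (5.5), (5.7) and concavity give $U\le k+16/R\le K$ for large $R$.

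By (d), the field equals $-\|r-c\|$ near the robot. So the constructed record is a run in this field, and on it $d\le2-R$. For large $R$, the target is $\delta$-benign by (c), and the run misses the band.

If $\varepsilon=0$, omit the convolution. Then $\dot c$ is Lipschitz, and the same computations hold for almost all $t$. $\square$

### 5.3 Convex isolines that hide the course of the target

Against an $\ell$-local controller, the two scenarios must coincide exactly near the robot. We let the inner isolines set off in one of two directions, $0$ or $\phi$. The outer isolines stay compatible with both, by receding at almost full speed in all directions between them. This focuses them into a rounded corner. Then, according to the robot's pose, the corner either goes straight or turns through $\phi$ at a rate slightly above 1.

**Proof of Theorem 4.2(ii).**

*Step 1: parameters.* Choose $\iota\in(0,1/2]$, $1<\Omega<\Lambda$ and $A>1$ so that
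$$\Lambda\frac{1+\iota}{1-\iota}\le L,\qquad\frac A\Lambda\le\frac{A-1}\Omega. \tag{5.11}$$
For $0<\phi\le1/10$, let $J=[0,\phi]$. Define $V$ by
$$V=1\ \text{ on }J,\qquad V(\nu)=\cos\frac{\pi(\nu-\phi)}{\pi-\phi}\ \text{ on }[\phi,\pi],\qquad V(\nu+\pi)=-V(\nu).$$
Then $V'$ is Lipschitz, and $V+V''\le\phi$ almost everywhere outside $J$ (modulo $2\pi$). Also $V\to\cos$ in $C^1$ as $\phi\to0$.

Fix $\phi$ so small that $2A\phi^2\le1$ and that, for $\psi\in\{0,\phi\}$, the function $V(\nu)-\cos(\nu-\psi)$ and its derivative are bounded by $\iota/32$. Fix $Q_0\in(0,1]$ with
$$Q_0(1-\cos\phi)<(1-1/\Omega)F(\phi), \tag{5.12}$$
and put $\ell=\iota Q_0/4$. Let $\zeta(\nu)\in[0,1]$ be a smooth cutoff that equals 1 on $J$ and is supported in $[-\phi,2\phi]$.

All these choices depend only on $L$. Now take $R$ large and put $t_1=R-Q_0$. Below, $O(1)$ denotes a bound independent of $R$.

*Step 2: the robot cannot be ready for both directions.* The construction proceeds in rounds. At the start of each round, $h=\langle c,e\rangle$ and $\|c-r\|\ge R$, with equality in the first round. Choose the clock and coordinates so that the round starts at $t=0$, with $c=0$ and the robot on the negative $x$-axis. Then
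$$r(t_1)\in\Sigma:=\{(x,y):x\le-Q_0,\ |y|\le R\}.$$
For $\psi\in\{0,\phi\}$, put
$$\Phi_\psi(r,\theta)=-Q_0-\langle r,e(\psi)\rangle+F\big(\angle(e(\theta),e(\psi))\big)-F(\psi)/\Omega.$$
On $\Sigma\times S^1$, the function $\Phi_0$ is nonnegative and has compact sublevel sets. It vanishes only at $r=(-Q_0,0)$, $\theta=0$. At that point $\Phi_\phi>0$ by (5.12). Hence there is $\eta\in(0,1/4]$ such that
$$\max\{\Phi_0,\Phi_\phi\}\ge2\eta\qquad\text{on }\Sigma\times S^1. \tag{5.13}$$

*Step 3: two ideal rounds.* For $\psi\in\{0,\phi\}$, put
$$g_\psi=F(\psi)/\Omega+\eta,\qquad c^\psi(t)=(t-g_\psi)_+e(\psi),\qquad t_2=t_1+\psi/\Omega.$$
We construct $h=h^\psi$, continuous in $t$ and $C^{1,1}$ in $\nu$, so that (5.2)–(5.4) hold almost everywhere with $v_0=1$. We take $\nu\in[-\pi,\pi]$. The first two stages are
$$h=tV(\nu)-\frac t{t_1}\,\frac{\zeta(\nu)F(\nu_+)}\Omega\qquad\text{for }0\le t\le t_1,$$
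$$h_t=V(\nu)-\tfrac12A\zeta(\nu)\xi^2,\quad\xi:=\big(\Omega(t-t_1)-\nu\big)_+,\qquad\text{for }t_1\le t\le t_2.$$
The first stage does not depend on $\psi$, and the second is empty if $\psi=0$.

In both stages, $h_t$ is obtained from $V$ by subtracting a quantity in $[0,1]$ that is supported where $V\ge0$. So $|h_t|\le1$. Also $h-tV$ and its first two $\nu$-derivatives are $O(1)$, which gives (5.4) for large $R$.

Outside $J$, we have $Q\ge R-\phi t_2-O(1)\ge R/2$, while $h_{t\nu}$ and $1-h_t$ are $O(1)$. So (5.3) holds there.

On $J$ we use the identity $F(\nu)+F''(\nu)=\nu$. In the first stage,
$$Q=R-t+\frac t{t_1}\frac\nu\Omega\ge Q_0,$$
while $h_{t\nu}$ and $1-h_t$ are $O(1/R)$. So (5.3) holds.

In the second stage, on $J$,
$$Q(t_1,\nu)=Q_0+\nu/\Omega,\qquad Q_t=-1+\tfrac12A\xi^2+A\,\mathbf 1_{\{\xi>0\}}.$$
Thus $Q$ falls exactly to $Q_0$ at the moment when $\xi$ becomes positive, and afterwards it grows at a rate at least $A-1$. By (5.11),
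$$Q\ge Q_0+(A-1)\xi/\Omega\ge Q_0+A\xi/\Lambda.$$
Since $|h_{t\nu}|=A\xi$ and $1-h_t=A\xi^2/2\le A\xi$, condition (5.3) holds again. For both values of $\psi$, we also obtain
$$\Lambda Q(t_2,\nu)\ge Q_0+|\nu-\psi|\qquad\text{on }J. \tag{5.14}$$

The third stage restores the circle. Let $E(\nu)=h(t_2,\nu)-\langle c^\psi(t_2),e(\nu)\rangle$. For $t_2\le t\le t_3:=t_2+S$, put
$$h=\langle c^\psi(t),e(\nu)\rangle+\Big(1-\frac{t-t_2}S\Big)E(\nu).$$
Then (5.4) persists, and $h_t=\cos(\nu-\psi)-E/S$.

From $h(t_2,\psi)=t_2-F(\psi)/\Omega$ and $h(t_2,\psi+\pi)=-t_2$, we get
$$E(\psi)=\eta>0,\qquad E(\psi+\pi)=-g_\psi<0.$$
These signs persist near the two points where $|\cos(\nu-\psi)|=1$. Hence $|h_t|\le1$ for all large $S$. Fix such an $S\ge\pi$ with $|E|,|E'|\le Q_0S$.

In this stage, $Q$ is a convex combination of $Q(t_2,\nu)$ and $R$. On $J$, both $|h_{t\nu}|$ and $1-h_t$ are at most $|\nu-\psi|+Q_0$, so (5.14) gives (5.3). Outside $J$ they are at most 3, while $Q\ge R/2$.

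*Step 4: slowing down and smoothing.* In the coordinates of the round, convolve $h^\psi$ in $\nu$ with a smooth even kernel $j\ge0$ of total mass $v_0<1$. Multiply $c^\psi$ by $\int j(\nu)\cos\nu\,d\nu$, so that $\langle c^\psi,e\rangle$ undergoes the same convolution.

Then (5.2) holds with this $v_0$, and (5.4) persists. The new $Q$ is $j*Q+(1-v_0)R$, and the new $1-h_t$ is $j*(1-h_t)+1-v_0$. So (5.3) persists as well. The round still begins and ends with $h=\langle c,e\rangle$. Choose $j$ so close to the unit point mass that $h^\psi$ and $c^\psi$ change by less than $\min\{\eta,\ell\}$ on $[0,t_3]$, for both $\psi$.

Conditions (5.2)–(5.4) are invariant under Euclidean changes of coordinates. Hence any succession of rounds, extended as a constant to $t<0$, gives a pair $(h,c)$ that satisfies them. Let $(\tilde h,\tilde c)$ be its convolution in time with a fixed smooth probability kernel supported in $[0,\ell]$. This operation is causal, preserves (5.2)–(5.4), and changes $h$ and $c$ by at most $\ell$. The bound on $\tilde h_{tt}$ and $\tilde h_{t\nu}$ does not depend on the succession of rounds.

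Lemma 5.1, applied to $(\tilde h,\tilde c)$, gives an admissible field with fixed constants and $W\le L$. Its target is $\delta$-benign if $R$ was taken large enough.

*Step 5: choosing the rounds.* Suppose that a run has been built up to the start of a round. For $0\le t\le t_1$, the robot's abscissa is at most $t-R$, whereas $\tilde h(t,0)>t-2\ell$. So every point $p$ of the sensing disc satisfies
$$\langle p,e(0)\rangle\le t-R+\ell<\tilde h(t,0)-(R-3\ell).$$
The disc therefore lies outside $G(t,R-3\ell)$. By Lemma 5.1(d), the field there is determined by $\tilde h$, which up to time $t_1$ does not depend on $\psi$.

Prolong the run to $t_1$ in the field with $\psi=0$. It is then also a run for $\psi=\phi$. By (5.13), we can select $\psi$ with $\Phi_\psi[r(t_1),\theta(t_1)]\ge2\eta$. Prolong the run to $t_3$ in the corresponding field. For the ideal centre $c^\psi$, inequality (5.1) gives
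$$\langle c^\psi(t_3)-r(t_3),e(\psi)\rangle\ge R+\Phi_\psi[r(t_1),\theta(t_1)]-\eta\ge R+\eta.$$
The slowed centre $c$ is within $\eta$ of the ideal one. So $\|c(t_3)-r(t_3)\|\ge R$, and the next round can start. Induction gives a field and a run on $[0,\infty)$.

Throughout each round,
$$\langle c-r,e(\psi)\rangle\ge(t-g_\psi-\eta)-(t-R\cos\psi)\ge R\cos\phi-1.$$
The set $\{D\ge-R/2\}$ is a disc of radius $R/2$ centred within $\sqrt R+\ell$ of $c$. The robot never enters it, so the run misses the band. $\square$

## 6 Technical Facts Underlying the Positive Statements

In this section $a=\theta-\nu$, where $\nu$ is evaluated at the robot's location. Thus $\dot d=\rho(\cos a-\lambda)$. Put $\beta=\arccos\lambda$ and $\beta_0=\arccos v_0$, so that $\beta\in[\beta_0,\pi-\beta_0]$. Let $z_1=\beta+a$, $z_2=\beta-a$ and $z=\min\{z_1,z_2\}$.

**Lemma 6.1.** *In an admissible field, the control $u\equiv1$ makes $a=0\pmod{2\pi}$ at some time in $[0,4\pi]$. There are $B,C\ge1$, depending only on $v_0$ and $b$, such that in $\mathcal M$, whenever $|a|\le\beta$,*
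$$z/B\le\dot d\le Bz,\qquad\dot z_1\ge u-U-Cz_1,\qquad\dot z_2\ge-u-U-Cz_2, \tag{6.1}$$
$$|\dot a-u|\le W+C|a|. \tag{6.2}$$

**Proof.** Under $u\equiv1$, the path over $[0,4\pi]$ is closed and lies in the disc of Assumption 4.2, where $\nabla D\ne0$. By homotopy, $\nu$ changes along this path by the same amount as at $r_{\rm in}$. So $a$ increases by at least $2\pi$.

The first claim in (6.1) follows from $\dot d=2\rho\sin(z_1/2)\sin(z_2/2)$ and $\beta\le\max\{z_1,z_2\}\le2\beta$.

By (3.1), for a point with velocity $e(\nu\mp\beta)=\lambda N\pm v_TT$, the angle $\nu\mp\beta$ changes at the rate $2\omega\pm(\alpha/v_T+\varkappa v_T)$. This is at most $U$ in absolute value. For a point with velocity $N$, we have $|\dot\nu|=W$. The robot's velocity differs from these three velocities by at most $z_1$, $z_2$ and $|a|$, respectively. The spatial gradients of $\nu$ and $\beta$ are bounded by (3.1) and Assumption 4.1, so the remaining claims follow. $\square$

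**Proof of Theorem 4.1(i).** Choose $z_0\in(0,\beta_0)$ with $K+Cz_0<1$. Put $\mu=z_0/(4B^3)$ and $\varepsilon=\mu/2$, and let $y$ be the measured value of $\dot d$.

We use a relay with hysteresis, in the spirit of classical peak-holding control. It starts with $u=1$, and becomes *armed* when $y\ge3B^2\mu$. Once armed, it reverses $u$ and disarms as soon as $y=\mu$. Switches do not accumulate, since $y$ is continuous.

By Lemma 6.1, the first arming occurs by time $4\pi$. Consider any arming, say with $u=1$. At that time $\dot d>0$ and $z\ge2B\mu$. Until the reversal, $\dot d\ge\mu/2$, and (6.1) keeps $z_1\ge2B\mu$.

At the reversal, $\mu/(2B)\le z\le3B\mu/2$, so $z=z_2$. Under $u=-1$, the angle $z_2$ increases as long as $z_2\le z_0$, and meanwhile $\dot d\ge\mu/(2B^2)$. The relay is armed again by the time $z_2=z_0$. The case $u=-1$ is symmetric.

Thus $\dot d\ge\mu/(2B^2)$ from the first arming until $d=d_0$. $\square$

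**Proof of Theorem 4.2(i).** Use $u=1$ until $a=0$, and then $u=-\operatorname{sgn}\sin a$ in the sense of Filippov. By (6.2) and $W\le1$, we have $\frac d{dt}|a|\le C|a|$ near $a=0$. Hence $a\equiv0$ from then on, and $\dot d\ge(1-v_0)/b$ until $d=d_0$. $\square$

The last proof uses the fact that a gradient line must leave an enclosed region. This idea is familiar from the search for stationary points [14].

**Proof of Proposition 4.1.** The controller keeps a previously visited point $p$, initially $r_{\rm in}$. In each round it traverses the four segments
$$p+\{\pm2\}\times[-4,4],\qquad p+[-4,4]\times\{\pm2\}.$$
It then replaces $p$ by the point of these segments with the greatest measured value.

Every round starts within distance 9 of $p$, so it can be completed in an absolute time $t_*$. Put $v_*=1/(4t_*)$. Let $t_p$ be the time at which the reading at $p$ was taken. The round ends by $t_p+2t_*$.

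Suppose that $d<d_0$ up to the end of the round. Carry each traversed point of the segments back to time $t_p$ by the flow of $\lambda N$. This flow preserves $D$ and moves the point by at most $1/2$. The image of each horizontal segment therefore crosses the image of each vertical one. The arcs between the crossings form a closed curve that winds once around $p$. This curve stays at distance at least $3/2$ from $p$, and it lies in a square of side 7.

The ascending gradient line of $D(t_p,\cdot)$ from $p$ arrives at a component of $\{D\ge d_0\}$. That component has diameter greater than $10>7\sqrt2$, so either it or the gradient line meets the closed curve. At the meeting point,
$$D\ge\min\{d_0,\ d(t_p)+3/(2b)\}.$$
The robot encountered this value during the round. Allowing for measurement errors, the true value at the new point $p$ is at least $d(t_p)+1/b$. So the target is reached after finitely many rounds. $\square$

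## References

[1] A. S. Matveev, M. C. Hoy, K. S. Ovchinnikov, A. M. Anisimov, A. V. Savkin. Robot navigation for monitoring unsteady environmental boundaries without field gradient estimation. *Automatica* 62, 2015.

[2] A. S. Matveev, M. C. Hoy, K. S. Ovchinnikov, A. M. Anisimov, A. V. Savkin. Proofs of technical results justifying and illustrating an algorithm of navigation for monitoring unsteady environmental boundaries. arXiv:1504.01977.

[3] A. S. Matveev, H. Teimoori, A. V. Savkin. Method for tracking of environmental level sets by a unicycle-like vehicle. *Automatica* 48, 2012.

[4] F. Dong, K. You. The isoline tracking in unknown scalar fields with concentration feedback. arXiv:2007.07733.

[5] A. S. Matveev, A. A. Semakova, A. V. Savkin. Technical facts about dynamic scalar fields underlying algorithms of mobile robots navigation for tracking environmental boundaries and extremum seeking. arXiv:1608.04553.

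[6] G. Rote. Pursuit-evasion with imprecise target location. *Proc. ACM–SIAM Symposium on Discrete Algorithms*, 2003.

[7] K. Klein, S. Suri. Trackability with imprecise localization. arXiv:1312.6573.

[8] J. Vander Hook, V. Isler. Pursuit and evasion with uncertain bearing measurements. Technical Report 14-002, University of Minnesota, 2014.

[9] B. Wang, I. Sitaldin. Partial-scan-and-move source seeking for mobile robots. arXiv:2609.23786.

[10] S. D. Bopardikar, F. Bullo, J. P. Hespanha. A pursuit game with range-only measurements. *Proc. IEEE Conference on Decision and Control*, 2008.

[11] D. Patra, B. Jha, A. R. Hota. Finite-time capture by a Dubins pursuer against unknown evader strategies. arXiv:2610.25007.

[12] R. Isaacs. *Differential Games*. Wiley, 1965.

[13] E. Cockayne. Plane pursuit with curvature constraints. *SIAM J. Appl. Math.* 15, 1967.

[14] S. A. Vavasis. Black-box complexity of local minimization. *SIAM J. Optim.* 3, 1993.
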